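\documentclass{article}
\usepackage{times}
\usepackage{amsmath,amssymb}
\usepackage[margin=1.1in]{geometry}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{observation}{Observation}
\newtheorem{example}{Example}
\newtheorem{gadget}{Gadget}
\newtheorem{property}{Property}
\newcommand{\myproof}{\noindent{\bf Proof:\ \ }}
\newcommand{\myqed}{\hfill$\Box$}
\newcommand{\DLex}{\mbox{\sc DoubleLex}}
\newcommand{\Leader}{\mbox{\sc Leader}}
\newcommand{\Up}{\mathrm{Up}}
\newcommand{\Down}{\mathrm{Down}}
\newcommand{\poly}{\mathrm{poly}}

\title{Propagating DoubleLex on $k$ Rows:\\ $2^k$ Time, Optimal under SETH}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The $\DLex$ constraint orders both the rows and the columns of a matrix lexicographically. Katsirelos, Narodytska and Walsh proved that enforcing domain consistency on it is NP-hard. We determine how this cost grows with the number $k$ of rows. For arbitrary finite domains, $2^k$ times a polynomial is enough. Under the Strong Exponential Time Hypothesis, the base 2 cannot be lowered, even for 0/1 matrices with $O(k)$ columns. Breaking more symmetry in the same order does not help: this lower bound, and NP-hardness, hold for every constraint that implies $\DLex$ and admits all row-wise lex leaders. For monotone circuits we exclude every base below 2 without any hypothesis. For CNF decompositions that detect all inconsistencies by unit propagation, we likewise exclude every base below $\sqrt2$.
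\end{abstract}

\section{Introduction}

When the rows and the columns of a matrix of decision variables are interchangeable, each solution may have a factorial number of symmetric copies. The lex leader method keeps only the least copy, but recognizing that copy is intractable \cite{cglr96,bhhw04}. Barriers are also known for complete methods that are not lexicographic \cite{abr24}. The usual compromise is to break only the swaps of neighbouring rows and of neighbouring columns, which generate the symmetry group. This gives the $\DLex$ constraint \cite{flener02}. It can be strengthened by breaking selected further symmetries \cite{fjm03,hl19}.

Frisch {\it et al.}\ \cite{fhkmw02} raised the problem of propagating the row and column orderings together. Katsirelos, Narodytska and Walsh \cite{knw09} proved that doing so completely is NP-hard. As far as we know, this has remained the strongest result on the complexity of propagating $\DLex$ (see \cite{knw10,walsh10}). Later work on matrices with few rows addresses other questions. A complete assignment with $k$ rows can be tested for being a lex leader in $k!$ times a polynomial \cite{knw10}, and this test has been adapted for use during search \cite{yv11}. Huang and Lee \cite{hl19} bound the number of symmetric solutions that $\DLex$ leaves.

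NP-hardness does not tell us how expensive complete propagation has to be. The reduction in \cite{knw09} spends several rows on every variable and every clause, so it cannot identify the base of the exponential. Nor does it cover the stronger constraints, since removing solutions from a hard constraint can make it easy. We address both points.

We show first that domain consistency on $\DLex$ can be enforced in $2^k$ times a polynomial, whatever the size of the domains (Theorem~\ref{t:alg}). Second, we prove that the base 2 is optimal under the Strong Exponential Time Hypothesis (SETH), already for 0/1 variables and linearly many columns (Theorem~\ref{t:main}). This is our main result. The reduction uses only slightly more than one row per propositional variable. In addition, it maps satisfiable formulas to partial matrices that extend to a \emph{lex leader}, and unsatisfiable formulas to partial matrices that violate $\DLex$ in every extension. The lower bound therefore applies at once to all constraints between these two. Third, the same construction yields unconditional exponential lower bounds for monotone circuits and CNF decompositions (Theorem~\ref{t:circ}).

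Several ingredients come from earlier work. Keeping the least feasible vector is the idea behind the propagator for a single chain of lexicographic constraints \cite{cb02}. Headers, switchers, and pairs of rows that must be separated before they are inverted all appear in \cite{knw09}. Encoding blocks of propositional variables economically, for instance by sets of equal size, is a standard step in lower bounds under SETH \cite{lms11,cygan16}. The link between decompositions and monotone circuits is from \cite{bknw09}. What is new is a gadget that writes one of many prescribed sequences of columns into the matrix, uses only four private rows for the whole choice, and cannot be misused to separate any other rows.

\section{Background}

\paragraph{Constraint satisfaction problem.}
Each variable of a constraint satisfaction problem (CSP) has a finite, explicitly listed domain of integers. A value is \emph{supported} in a constraint if the constraint has a solution within the current domains that uses this value. Enforcing \emph{domain consistency} (DC) means deleting exactly the unsupported values. In particular, it reveals whether the constraint has a solution. A 0/1 variable is \emph{free} if its domain is $\{0,1\}$.

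\paragraph{Symmetry in matrix models.}
Our matrices have $k$ rows and $N$ columns, and we call their variables \emph{cells}. Vectors are compared lexicographically unless we say otherwise. Rows are read from the left and columns from the top. A matrix satisfies $\DLex$ if its rows form a non-decreasing sequence and so do its columns. We compare two matrices by concatenating the rows of each. A matrix satisfies $\Leader$ if no permutation of its rows and columns makes it smaller. $\Leader$ implies $\DLex$ \cite{flener02}.

\begin{definition}
A constraint $C$, defined on 0/1 matrices of every size, is \emph{intermediate} if $\Leader$ implies $C$ and $C$ implies $\DLex$.
\end{definition}

Examples are $\DLex$, $\Leader$, and the conjunction of $\DLex$ with the row-wise lex leader constraints of any set of row and column symmetries. Another is $\DLex$ with the requirement that the first row be at most every permutation of every other row \cite{fjm03}.

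\emph{Gap} $i$ lies between rows $i$ and $i+1$. A column $c$ \emph{rises} at gap $i$ if $c_i<c_{i+1}$, and \emph{falls} there if $c_i>c_{i+1}$. We write $\Up(c)$ and $\Down(c)$ for the two sets of gaps. Two rows are ordered unless their first difference is a fall, which gives the following.

\begin{observation}\label{o:gap}
The rows of a matrix are ordered iff, whenever a column falls at a gap, an earlier column rises at that gap.
\end{observation}

\paragraph{Exponential time.}
SETH \cite{ip01} asserts that for every $\delta>0$ there is a $q$ such that $q$-SAT on $n$ variables cannot be solved in time $2^{(1-\delta)n}\poly(n)$. We also use the sparsification lemma \cite{ipz01}. For all $q$ and $\delta>0$ there is a $\Delta$ such that any $q$-CNF on $n$ variables can be rewritten, in time $2^{\delta n}\poly(n)$, as a disjunction of at most $2^{\delta n}$ $q$-CNFs on the same variables, each with at most $\Delta n$ clauses. Logarithms are to base 2.

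\section{Pruning with few rows}

If only the columns had to be ordered, we could fill them from left to right, making each as small as possible. The row ordering defeats this strategy.

\begin{example}
Take a 2 by 2 matrix whose second column is fixed to $(1,0)$ and whose first column is $(0,0)$ or $(0,1)$. The second column falls, so the first has to rise. Only the larger choice gives a solution.
\end{example}

The strategy can be repaired by keeping one least column for each set of gaps that have risen.

\begin{theorem}\label{t:alg}
On a $k\times N$ matrix with domains of size at most $d$, we can decide whether $\DLex$ has a solution in time $O(2^kk^2d^2N)$, and enforce DC in time $O(2^kk^3d^3N^2)$.
\end{theorem}

\myproof
A \emph{$j$-prefix} is an assignment to the first $j$ columns that lies within the domains and satisfies $\DLex$. Its \emph{cut set} is the set of gaps at which one of its columns rises. By Observation~\ref{o:gap}, a column $c$ within the domains extends a prefix with cut set $S$ and last column $f$ iff $c\ge f$ and $\Down(c)\subseteq S$. The new cut set is $S\cup\Up(c)$.

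Let $F_j(S)$ be the least last column of a $j$-prefix with cut set $S$, undefined if there is no such prefix. For $j=0$ we define only $F_0(\emptyset)$, as a constant column whose entries are below all domain values. The constraint has a solution iff some $F_N(S)$ is defined.

We obtain $F_j$ from $F_{j-1}$ one cell at a time. Let $u$ be an assignment to the top $i$ cells of column $j$, within their domains. Call $u$ \emph{$(i,T)$-admissible} if there is a set $S$ such that $F_{j-1}(S)$ is defined and
\[
u>\text{the first $i$ entries of }F_{j-1}(S),\qquad \Down(u)\subseteq S,\qquad T=S\cup\Up(u).
\]
Repeating the last column of a prefix preserves $\DLex$ and the cut set. Hence $F_j(T)$ is the least among the $(k,T)$-admissible vectors and $F_{j-1}(T)$, where the latter counts only if it is defined and lies within the domains of column $j$.

Let $E_i(T,x)$ be the least $(i,T)$-admissible vector ending in $x$. We compute these for $i=1,\ldots,k$. An admissible vector $u$ with witness $S$ is of one of two kinds.

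In the first kind, $u$ first differs from $F_{j-1}(S)$ in position $i$. It is then determined by $S$ and $x$, and we try all of these at most $2^{k-1}d$ candidates.

In the second kind, $u=(u',x)$, where $u'$ is $(i-1,T')$-admissible with the same witness and ends in some value $y$. Since $i-1\notin\Up(u')$, gap $i-1$ belongs to $S$ iff it belongs to $T'$. So $x$ can be appended iff $y\le x$ or $i-1\in T'$. The resulting set $T$ is $T'\cup\{i-1\}$ if $y<x$, and $T'$ otherwise. Both the test and $T$ depend only on $T'$, $y$ and $x$. It is therefore enough to try $u'=E_{i-1}(T',y)$, which gives at most $2^{k-1}d^2$ candidates.

Each candidate is built, tested and compared in $O(k)$ time, and there are $kN$ cells. This proves the first bound. To enforce DC, we run the procedure once for each of the at most $kNd$ values, with its cell fixed to that value.
\myqed

\medskip
By transposition, the exponent can be taken to be $\min(k,N)$.

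\section{Pruning generator symmetric values and more}

We now show that the exponential factor in Theorem~\ref{t:alg} is the right one, and that no intermediate constraint avoids it.

\begin{theorem}\label{t:main}
Let $C$ be $\DLex$ on 0/1 matrices, or any other intermediate constraint.
\begin{enumerate}
\item[(a)] Enforcing DC on $C$ is NP-hard.
\item[(b)] Assume SETH. For every $0<\varepsilon<1$ there is a constant $\gamma$ such that no algorithm enforces DC on $C$ in time $(2-\varepsilon)^k\poly(k)$ on all matrices with $N\le\gamma k$.
\end{enumerate}
Both statements hold even for the task of distinguishing partial 0/1 matrices that extend to a solution of $\Leader$ from those that extend to no solution of $\DLex$.
\end{theorem}

\myproof
Enforcing DC on $C$ distinguishes the two cases, so it suffices to treat the last task. We give one reduction from an arbitrary CSP and choose the CSP at the end.

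Let $P$ have $v$ variables with domain $\{1,\ldots,m\}$, where $m\ge2$. Let its constraints be non-empty tables of allowed tuples, each of arity at most $a$, where $a\ge1$. Let $b$ be the least even integer with $\binom{b}{b/2}\ge m$. Since $2^b/(b+1)\le\binom{b}{b/2}\le2^b$, we have $b\ge\log m$, and $b=(1+o(1))\log m$ as $m$ grows. Put
\[
K=vb+1,\qquad \ell=ab/2.
\]

\paragraph{Groups and options.}
We first express $P$ as a problem about ordering $K$ rows. Divide their $vb$ gaps among the variables, $b$ to each. For each variable $u$ and value $x$, choose a set $T(u,x)$ of $b/2$ of the gaps of $u$, using different sets for different values.

An \emph{option} is a sequence of $\ell$ vectors in $\{0,1\}^K$. We form one \emph{group} of options for each variable, followed by one group for each constraint.
\begin{itemize}
\item The group of variable $u$ has an option for each value $x$. It lists the vectors $0^i1^{K-i}$ for $i\in T(u,x)$.
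\item The group of a constraint has an option for each allowed tuple. It lists the vectors $1^i0^{K-i}$ for all $i\in T(u,x)$ and all assignments $u=x$ in the tuple.
\end{itemize}
Shorter lists are filled up to length $\ell$ with $0^K$. Let $G$ be the number of groups and $M$ the total number of options. A \emph{selection} takes one option from every group. It is \emph{good} if the selected vectors, written in order as columns, form a matrix with ordered rows.

\begin{property}\label{p:good}
A selection is good iff every selected tuple agrees with the selected values. Hence a good selection exists iff $P$ has a solution.
\end{property}

Indeed, $0^i1^{K-i}$ rises only at gap $i$ and never falls, while $1^i0^{K-i}$ falls only at gap $i$ and never rises. Suppose that $x$ is the value selected for $u$ and that a selected tuple contains $u=y$. Observation~\ref{o:gap} demands exactly that $T(u,y)\subseteq T(u,x)$ in every such case. The two sets have the same size, so this means $y=x$.

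\paragraph{Rows of the matrix.}
From top to bottom, the matrix has the following rows. Numbers are stored in binary with the most significant bit on top.
\begin{center}
\begin{tabular}{lll}
part & field & number of rows\\ \hline
header & marker & $1$\\
 & group number & $\lceil\log(G+2)\rceil$\\
 & switcher & $1$\\
 & option number & $\lceil\log(M+1)\rceil$\\
 & control & $2\ell+1$\\ \hline
body & & $K$\\ \hline
flags & an entry flag and an exit flag for each group & $4G$
\end{tabular}
\end{center}
Each \emph{flag} is a pair of adjacent rows. We write $h$ for the number of header rows. Altogether,
\begin{equation}\label{e:rows}
k=(v+a)b+4G+\lceil\log(G+2)\rceil+\lceil\log(M+1)\rceil+4 .
\end{equation}

The first gadget either writes a prescribed vector into the body or leaves the body constant. Free cells could create unwanted rises, so both behaviours have to be forced exactly.

\begin{gadget}
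Let $p\in\{0,1\}^K$ and let $\lambda$ be a power of 4. The gadget consists of four columns with these controls and bodies:
\[
\begin{array}{l|cccc}
\text{control} & \{\lambda,3\lambda\} & \{2\lambda,3\lambda\} & \{2\lambda,6\lambda\} & \{4\lambda,6\lambda\}\\
\text{body} & 1^K & p^{+} & p^{-} & 0^K
\end{array}
\]
In $p^{+}$, the 1s of $p$ are fixed and the other cells are free. In $p^{-}$, the 0s of $p$ are fixed and the other cells are free.
\end{gadget}

The two numbers in each control set differ in a single bit, so the set is obtained by leaving that bit free and fixing the rest. We call a column \emph{low} or \emph{high} according to which of the two numbers it takes.

\begin{property}\label{p:vector}
Suppose the four columns are ordered and agree above the control. If all are high, then all four bodies are constant. If all are low, then both middle bodies equal $p$.
\end{property}

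In the high case the controls are $3\lambda,3\lambda,6\lambda,6\lambda$. The second body is therefore at least $1^K$, and the third is at most $0^K$. In the low case the two middle controls are equal, so the second body is at most the third. But the second body is at least $p$ and the third is at most $p$.

\begin{gadget}
An option $(p_0,\ldots,p_{\ell-1})$ is represented by $4\ell+2$ columns, numbered from $0$.
\begin{itemize}
\item Column $0$ has control $3$ and body $1^K$.
\item For $0\le t<\ell$, columns $4t+1$ to $4t+4$ form Gadget 1 with $p=p_t$ and $\lambda=4^t$.
\item Column $4\ell+1$ has control $6\cdot4^{\ell-1}$ and body $0^K$.
\end{itemize}
Every column has marker 1, the number of the group, a free switcher cell, and the number of the option. All flag cells are 0, apart from two free cells. The \emph{entry cell} is the lower cell of the group's entry flag in column $0$. The \emph{exit cell} is the lower cell of the group's exit flag in column $4\ell$.
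\end{gadget}

All controls are below $2^{2\ell+1}$, so they fit in their field. We say that there is a \emph{jump} between two consecutive columns of the same group if their switcher cells differ.

\begin{example}
Here is Gadget 2 for $\ell=1$ and $p_0=011$, with its two intended completions. Bodies and flags are written horizontally, and $*$ is a free cell.
\[
\begin{array}{ll|cccccc}
 & \text{column} & 0&1&2&3&4&5\\ \hline
\text{gadget} & \text{control} & 3&\{1,3\}&\{2,3\}&\{2,6\}&\{4,6\}&6\\
 & \text{body} & 111&111&{*}11&0{*}{*}&000&000\\
 & \text{entry flag} & 0{*}&00&00&00&00&00\\
 & \text{exit flag} & 00&00&00&00&0{*}&00\\ \hline
\text{not selected} & \text{control} & 3&3&3&6&6&6\\
 & \text{body} & 111&111&111&000&000&000\\ \hline
\text{selected} & \text{switcher} & 0&1&1&1&1&1\\
 & \text{control} & 3&1&2&2&4&6\\
 & \text{body} & 111&111&011&011&000&000
\end{array}
\]
The selected completion sets the entry and exit cells to 1. The other completion sets them to 0 and has no jump.
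\end{example}

\begin{property}\label{p:option}
Suppose the columns of Gadget 2 are ordered.
\begin{enumerate}
\item[(i)] If the entry cell is 1, there is a jump between columns $0$ and $1$.
\item[(ii)] If there is no jump, then columns $1$ to $4\ell$ are high and the exit cell is 0.
\item[(iii)] If the only jump is between columns $0$ and $1$, and the exit cell is 1, then columns $1$ to $4\ell$ are low.
\end{enumerate}
\end{property}

Consecutive columns without a jump agree above the control. Column 1 has control at most 3, the same body as column 0, and no 1 in any flag. Without a jump, it must therefore be high and the entry cell must be 0. This gives (i).

Next, the high value of each of the columns $1$ to $4\ell-1$ exceeds the low value of the following column. Within Gadget 1 the comparisons are $3\lambda>2\lambda$, $3\lambda>2\lambda$ and $6\lambda>4\lambda$. Between consecutive copies of Gadget 1 the comparison is again $6\lambda>4\lambda$. So, in the absence of a jump, a high column is followed by a high column. Finally, if column $4\ell$ is high and no jump follows it, then it agrees with column $4\ell+1$ on the header and the body, which forces the exit cell to 0. Statements (ii) and (iii) follow.

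\paragraph{Complete construction.}
Number the groups $1,\ldots,G$ and the options $1,\ldots,M$, group by group. Place the copies of Gadget 2 side by side in this order. After them add a \emph{closing column}. It has marker 1, group number $G+1$, the pair $(1,0)$ in every flag, and 0 elsewhere. So far there are $N_0=M(4\ell+2)+1$ columns.

Call a gap \emph{outer} if it is neither between two body rows nor between the two rows of a flag. In particular, gaps $1$ to $h$ are outer. To the left of everything we put the \emph{padding}, which consists of the fixed columns $0^i1^{k-i}$ for all outer gaps $i$, in decreasing order of $i$. The last of these, $01^{k-1}$, occurs $N_0+1$ times, and each of the others once. Padding columns are constant on the body and on each flag, and they are exactly the columns with marker 0. The total number of columns is
\begin{equation}\label{e:cols}
N\le k+2N_0=O(k+M\ell).
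\end{equation}

\begin{property}\label{p:sound}
Every completion that satisfies $\DLex$ determines a good selection, and the entry cells of the selected options are 1.
\end{property}

Fix a group. Its columns agree above the switcher, so the switcher is non-decreasing along the group and there is at most one jump. The closing column falls inside both flags of the group. By Observation~\ref{o:gap}, some entry cell and some exit cell of the group must be 1.

Select an option whose entry cell is 1. By Property~\ref{p:option}(i), the unique jump lies between its columns 0 and 1. The other options of the group have no jump. By Properties~\ref{p:option}(ii) and~\ref{p:vector}, their exit cells are 0 and all their bodies are constant. The exit cell that equals 1 thus belongs to the selected option. By Properties~\ref{p:option}(iii) and~\ref{p:vector}, this option writes each of its vectors twice into the body, and its remaining bodies are constant.

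Hence the body of the whole matrix consists of the selected vectors, in order and each doubled, together with constant columns. The body rows are ordered, so the selection is good.

\medskip
For the converse, take a good selection and define a completion $A$ as follows. In each group, the switcher is 0 up to and including column 0 of the selected option, and 1 afterwards. In a selected option, columns $1$ to $4\ell$ are low, both middle columns of each Gadget 1 have body $p_t$, and the entry and exit cells are 1. In any other option, columns $1$ to $4\ell$ are high, the middle columns of each Gadget 1 have bodies $1^K$ and $0^K$, and the entry and exit cells are 0.

\begin{property}\label{p:complete}
The matrix $A$ satisfies $\DLex$. Moreover, if two consecutive columns have the same header, then the first is at most the second in every entry.
\end{property}

Consider the rows first. Each outer gap rises in the padding, where nothing falls. The gap inside a flag falls only in the closing column, after it has risen in the selected option. The body rows are ordered because the selection is good.

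Now consider consecutive columns. Within the padding they are ordered entry by entry. The header increases strictly at the end of the padding, between groups, and before the closing column. It also increases strictly between options of the same group, since the switcher does not decrease and the option number increases.

In an option that is not selected, the switcher is constant and the controls are
\[
3;\quad 3,3,6,6;\quad 12,12,24,24;\quad\ldots;\quad 6\cdot4^{\ell-1}.
\]
Columns with equal controls are identical here. In a selected option, the jump orders columns 0 and 1, and the controls from column 1 onwards are
\[
1,2,2,4;\quad 4,8,8,16;\quad\ldots;\quad 6\cdot4^{\ell-1}.
\]
The last step is strict because $4^\ell<6\cdot4^{\ell-1}$. Equal controls occur in two places. The middle columns of a Gadget 1 are identical. At the boundary between two copies of Gadget 1, the body changes from $0^K$ to $1^K$ and all flags are 0. This proves the property.

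\begin{property}\label{p:leader}
The matrix $A$ satisfies $\Leader$.
\end{property}

Let $B_{r,j}=A_{\pi(r),\rho(j)}$ for permutations $\pi$ and $\rho$, and suppose $B\le A$. We show that $B=A$.

Call a class of columns of $A$ that agree on the top $i$ rows an \emph{$i$-run}. The columns are ordered, so every $i$-run is an interval. We use the following fact. If $\rho$ maps every $i$-run to itself, and a vector $w$ is non-decreasing on every $i$-run, then $w\circ\rho\ge w$.

Let $z_r$ be the number of 0s of row $r$ inside the padding. These 0s are at the beginning of the row. By construction,
\[
z_1>z_2+N_0,\qquad z_1>z_2>\cdots>z_{h+1}\ge z_{h+2}\ge\cdots\ge z_k .
\]

We prove by induction on $i\le h$ that $\pi(i)=i$ and that row $i$ is the same in $A$ and $B$. Assume this for all earlier rows. Then $\rho$ maps each $(i-1)$-run to itself, and $\pi(i)\ge i$. Since $B\le A$, row $i$ of $B$ is at most row $i$ of $A$, so it begins with $z_i$ zeros.

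If $i=1$, then $\pi(1)=1$, because every other row of $A$ has at most $z_2+N_0<z_1$ zeros in total. If $i>1$, then $\rho$ preserves the marker and hence the padding. Row $\pi(i)$ of $A$ then has at least $z_i$ zeros in the padding, which forces $\pi(i)=i$. In both cases, row $i$ of $A$ is non-decreasing on each $(i-1)$-run. By the fact above, row $i$ of $B$ is at least row $i$ of $A$. The two rows are therefore equal, and the induction is complete.

It follows that $\rho$ maps each $h$-run to itself. By Property~\ref{p:complete}, \emph{every} row of $A$ is non-decreasing on each $h$-run. So, for every $r$, row $r$ of $B$ is at least row $\pi(r)$ of $A$. Thus $B$ is at least the matrix obtained from $A$ by applying $\pi$ alone. That matrix is at least $A$, because the rows of $A$ are ordered. Hence $B=A$.

\paragraph{Choice of parameters.}
By Properties~\ref{p:good}, \ref{p:sound} and~\ref{p:leader}, the partial matrix extends to a solution of $\Leader$ if $P$ is satisfiable, and to no solution of $\DLex$ otherwise. For (a), let $P$ be an instance of graph 3-colouring. Then $m=3$ and $a=2$, and the construction takes polynomial time.

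For (b), write $2-\varepsilon=2^{1-3\delta}$. Take the $q$ that SETH provides for $\delta$, and the $\Delta$ that the sparsification lemma provides for $q$ and $\delta$. Choose a constant $\beta$ so large that the value $b$ belonging to $m=2^\beta$ satisfies $b+8\le(1+\delta/2)\beta$.

Consider a $q$-CNF with $n$ variables and at most $\Delta n$ clauses. Split its variables into $v=\lceil n/\beta\rceil$ blocks of size $\beta$, adding dummy variables if necessary. Each block becomes a CSP variable with $2^\beta$ values. Split the clauses into at most $v$ batches of at most $\Delta\beta$ clauses. Each batch becomes one table constraint on the blocks that it mentions, so we may take $a=q\Delta\beta$. If a table is empty, the formula is unsatisfiable and we are done with it.

Otherwise $G\le2v$ and $M=O(n)$, while $a$, $b$ and $\ell$ are constants. By (\ref{e:rows}),
\[
n\le vb<k\le v(b+8)+O(\log n)\le(1+\delta)n
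\]
for all large $n$. By (\ref{e:cols}), $N\le\gamma k$ for a constant $\gamma$ that depends only on $\varepsilon$.

Suppose that the two cases could be distinguished on such matrices in time $(2-\varepsilon)^k\poly(k)$. Applying this to each formula produced by the sparsification lemma would solve $q$-SAT in time
\[
2^{\delta n}\cdot2^{(1-3\delta)(1+\delta)n}\poly(n)\le2^{(1-\delta)n}\poly(n).
\]
This contradicts the choice of $q$.
\myqed

\medskip
The last sentence of Theorem~\ref{t:main} also covers propagators that do not correspond to any one constraint. A propagator may use any lex leader reasoning that it likes. If it keeps every value supported by $\Leader$ and deletes every value not supported by $\DLex$, then both lower bounds apply to it.

\section{Decomposing the constraint}

Symmetry breaking constraints are often given to a solver as clauses. In this setting we can dispense with complexity assumptions.

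The \emph{consistency function} of a constraint $C$ on $k\times N$ 0/1 matrices has two input bits per cell, which say whether 0 and 1 are in its domain. It returns 1 iff $C$ has a solution within these domains. A CNF over the cells and auxiliary variables \emph{detects inconsistency} for $C$ if, under every partial assignment to the cells, unit propagation falsifies a clause exactly when no extension satisfies $C$. The size of a CNF is its number of literal occurrences.

\begin{theorem}\label{t:circ}
Let $C$ be an intermediate constraint and let $0<\varepsilon<1$.
\begin{enumerate}
\item[(a)] The consistency functions of $C$ do not have monotone circuits of size $(2-\varepsilon)^k\poly(k,N)$.
\item[(b)] There is no family of CNFs of size $(\sqrt2-\varepsilon)^k\poly(k,N)$ that detect inconsistency for $C$.
\end{enumerate}
\end{theorem}

\myproof
Alon and Boppana \cite{ab87} proved that, for each fixed $s\ge3$, a monotone circuit that decides whether an $m$-vertex graph has a clique of size $s$ needs $\Omega(m^s/(\log m)^s)$ gates.

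Let $P$ have $s$ variables with domain $\{1,\ldots,m\}$. For each pair of variables, let it have the table of all tuples $(x,y)$ with $x\ne y$. Apply the construction of Theorem~\ref{t:main}. Here $a=2$, $G$ is a constant and $M=\Theta(m^2)$. Equations (\ref{e:rows}) and (\ref{e:cols}) give
\[
k=(s+4+o(1))\log m,\qquad N\le m^{2+o(1)}.
\]

Given a graph on $\{1,\ldots,m\}$, keep the value 1 in the entry cell of an option for a tuple $(x,y)$ only if $xy$ is an edge. Every input of the consistency function is now a constant or an edge bit, and no domain is empty. A clique of size $s$ gives a good selection. Its completion $A$ sets entry cells to 1 only in selected options, so $A$ lies within the domains. It satisfies $C$ by Property~\ref{p:leader}. Conversely, by Properties~\ref{p:sound} and~\ref{p:good}, any solution of $C$ selects $s$ pairwise adjacent vertices. On these inputs, the consistency function is therefore the clique function.

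For (a), write $2-\varepsilon=2^{1-\delta}$. Circuits of size $O((2-\varepsilon)^k(kN)^e)$, for a constant $e$, would give monotone circuits for clique of size
\[
m^{(1-\delta)(s+4)+2e+o(1)}.
\]
For a sufficiently large fixed $s$, the exponent is eventually below $s-1$. This is a contradiction.

For (b), we unroll unit propagation as in \cite{bknw09}. Take a CNF of size $L$, and start from the literals that the removed values make true. In each round, add a literal if it occurs in a clause all of whose other literals have their negations present. A round needs $O(L)$ AND and OR gates, using prefix and suffix conjunctions within each clause. After $O(L)$ rounds nothing changes. Unit propagation fails iff some clause then has the negations of all its literals present.

Failure is thus computed from the removed values by a monotone circuit of size $O(L^2)$. Its dual circuit computes the consistency function whenever all domains are non-empty, and the argument for (a) used only such inputs. Since $(\sqrt2-\varepsilon)^2<2$, that argument gives the same contradiction.
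\myqed

\section{Conclusions}

Complete propagation of $\DLex$ on $k$ rows takes $2^k$ times a polynomial, and under SETH no smaller base is possible, even with 0/1 variables. The lower bound extends to every constraint between $\DLex$ and the row-wise lex leader constraint. It holds unconditionally for monotone circuits, and with base $\sqrt2$ for CNF decompositions.

Some questions remain. Our matching algorithm is for $\DLex$ itself, and stronger intermediate constraints may cost more. The constant $\gamma$ in Theorem~\ref{t:main} depends on $\varepsilon$, so we have not determined the best base for square matrices. Finally, our results do not cover constraints such as {\sc SnakeLex} (see \cite{knw10}) that are derived from a different ordering of the cells.

\end{document}
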